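\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dom}{\operatorname{Dom}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\simK}{\overset{K}{\sim}}

\begin{document}
\title{A short proof of the representation theorem\\
for jointly DAG-exchangeable arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee proved that a Borel-valued array which is jointly exchangeable with
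respect to a finite directed acyclic graph (DAG), and whose indices avoid the
diagonals, can be represented by independent uniform random variables. We give
a short proof. A relabeling of the indices reduces the statement to the
classical Aldous--Hoover theorem, with no induction on the DAG. We also prove
the form of the Aldous--Hoover theorem that the reduction needs, so that the
whole argument uses only standard facts about conditional distributions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{DAG-exchangeable} array is a random family
$\bX=(X_\alpha:\alpha\in\N^G)$, where $G$ is a finite DAG, whose law is
unchanged when the values of each coordinate are permuted in a way that may
depend on the coordinates preceding it. Jung, Lee, Staton and Yang
\cite{JLSY21} represented such arrays by independent uniform variables,
extending the theorem of Austin and Panchenko \cite{AP14} on products of
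trees. Lee \cite{Lee20} then treated the \emph{joint} case, in which certain
coordinates must be permuted in the same way. His theorem contains these two
results, as well as the theorem of Aldous and Hoover \cite{Ald81,Hoo79} on
jointly exchangeable arrays. We show that it also follows quickly from the
last of them, and we use this to give a short self-contained proof.

Throughout, $\N=\{1,2,\dots\}$ and $G$ is a finite DAG, which we identify with
its vertex set, partially ordered by $u\preceq v$ if a directed path (possibly
of length zero) leads from $u$ to $v$. Put $C_v=\{u:u\preceq v\}$, and
$\overline S=\bigcup_{v\in S}C_v$ for $S\subseteq G$. A set $C$ is
\textbf{closed} if $\overline C=C$. The closed subsets of $C$ form the
collection $\cA_C$, and the elements of $I_G=\bigcup_{C\in\cA_G}\N^C$ are
called \textbf{indices}.

\begin{defi}
A bijection $\tau$ of $\N^G$ is a $G$-\textbf{permutation} if, for all
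$\alpha,\beta\in\N^G$ and $C\in\cA_G$, the equalities $\alpha|_C=\beta|_C$ and
$(\tau\alpha)|_C=(\tau\beta)|_C$ are equivalent. Such a map acts bijectively
on each $\N^C$, $C\in\cA_G$, by $\tau(\alpha|_C)=(\tau\alpha)|_C$.
\end{defi}

The idea of the proof is already visible when $G$ is a single edge.

\begin{example}\label{ex:tree}
Suppose that the law of $(X_{ij})$ is invariant under all maps
$(i,j)\mapsto(\pi(i),\pi_i(j))$, where $\pi,\pi_1,\pi_2,\dots$ are
permutations of $\N$. Think of $i$ as a parent and of $(i,j)$ as its $j$th
child. If $\ell$ gives \emph{distinct} labels in $\N$ to all parents and all
children, then $(X_{ij})\eqd(X_{\ell(i),\ell(i,j)})$. The right side involves
only off-diagonal entries of a jointly exchangeable matrix. The Aldous--Hoover
theorem therefore gives
\[
(X_{ij})\eqd
\big(F(\xi_\emptyset,\ \xi_{\{i\}},\ \xi_{\{(i,j)\}},\ \xi_{\{i,(i,j)\}})\big)
\]
with i.i.d.\ uniform variables $\xi$. The last two arguments both belong to
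the child $(i,j)$ alone. Encoding them in one uniform variable yields the
hierarchical representation $f(U_\emptyset,U_i,U_{ij})$.
\end{example}

In general we label the \emph{nodes} of the hierarchy injectively, obtain one
uniform variable for each finite set of nodes, and merge the variables of sets
that have the same downward closure.

The earlier proofs take the hierarchy through the probabilistic argument.
Austin and Panchenko use an induction on the trees with three appeals to the
inductive hypothesis at each step. In \cite{JLSY21} and \cite{Lee20} one first
builds an auxiliary array generating the invariant $\sigma$-fields of the
stabilizers of indices, and then proves a conditional independence theorem for
it. The former paper relies here on results of Hoover. The latter uses a
description by tail $\sigma$-fields and backward martingales, and needs a
further coupling to make the uniform variables exchangeable together with
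$\bX$. We use none of these constructions, and we do not reprove the statements
of \cite{Lee20} about the auxiliary array. The separate case can also be
derived from the model-theoretic theorem of Crane and Towsner \cite{CT18}; see
\cite[Appendix A]{JLSY21} and \cite[Section 5]{Jun26}.

To our knowledge the reduction is new, but it has familiar ingredients. When
$G$ has no edges, it amounts to the standard way of deducing the separate
Aldous--Hoover theorem from the joint one by using disjoint sets of labels
\cite[Chapter 7]{Kal05}. In the separate case, our nodes are the vertices of
the infinite DAG described among the examples of \cite{JLSY21}, and the
permutations in Lemma~\ref{lem:relabel} have the generalized wreath product
form of \cite{BPRS83,Jun26}. Random orderings are a known device for breaking
symmetry; see \cite[Chapter 7]{Kal05} and \cite[Section 2.4]{CT18}. Finally,
Section~\ref{sec:AH} is a condensed version of Aldous's method of spare
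indices \cite{Ald81,Ald85}, as developed in \cite{Kal05,Aus08}. We claim no new
idea there, and include it so that no representation theorem has to be assumed.

\section{Settings and Main Results}\label{sec:main}

\subsection{Main Results}

The definitions in this subsection are those of \cite{Lee20}. A
\textbf{local isomorphism} is an order isomorphism $\kappa:C_v\to C_w$ with
$v,w\in G$. It necessarily sends $v$ to $w$, and it carries
$\beta\in\N^{C_v}$ to $\kappa\beta=\beta\circ\kappa^{-1}\in\N^{C_w}$.

\begin{defi}\label{def:clic}
A set $K$ of local isomorphisms is a \textbf{consistent local isomorphism
class (CLIC)} if
\begin{itemize}
\item[(i)] the identity of each $C_v$ is in $K$, and so are the inverses,
composites, and restrictions to sets $C_u$ of members of $K$;
\item[(ii)] a local isomorphism is in $K$ as soon as its value at each vertex
agrees with that of some member of $K$.
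\end{itemize}
\end{defi}

Only (i) will be used. For closed $C$, let $\N_K^C$ consist of those
$\alpha\in\N^C$ for which $\kappa(\alpha|_{C_v})\neq\alpha|_{C_w}$ whenever
$v,w\in C$ and $\kappa:C_v\to C_w$ is a member of $K$ other than an identity.
These are the indices that avoid the diagonals. Put
$I_K^G=\bigcup_{C\in\cA_G}\N_K^C$; this set is stable under restriction to
closed sets. For $\alpha,\beta\in I_K^G$, write $\alpha\simK\beta$ if there is
a bijection $\phi:\dom\alpha\to\dom\beta$ such that each $\alpha|_{C_v}$ is
carried to $\beta|_{C_{\phi(v)}}$ by some member of $K$. The class of $\alpha$
is denoted by $[\alpha]_K$.

\begin{defi}
A $G$-permutation $\tau$ is $K$-\textbf{commuting} if
$\tau\kappa\beta=\kappa\tau\beta$ for every $\kappa:C_v\to C_w$ in $K$ and
every $\beta\in\N_K^{C_v}$. An array $(X_\alpha:\alpha\in\N_K^G)$ is
$(G,K)$-\textbf{exchangeable} if $(X_{\tau\alpha})\eqd(X_\alpha)$ for all such
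$\tau$.
\end{defi}

As in \cite{Lee20}, the probability space is taken to be rich enough. For us
this means that it carries a uniform variable independent of the array.

\begin{thm}[{\cite[Theorem 2.6]{Lee20}}]\label{thm:main}
Let $K$ be a CLIC of a finite DAG $G$, and let
$\bX=(X_\alpha:\alpha\in\N_K^G)$ take values in a Borel space $\cX$. Then $\bX$
is $(G,K)$-exchangeable if and only if there are a measurable function
$f:[0,1]^{\cA_G}\to\cX$ and i.i.d.\ uniform variables $U_{[\beta]_K}$, one for
each class in $I_K^G$, such that almost surely
\begin{equation}\label{eq:main}
X_\alpha=f\big(U_{[\alpha|_C]_K}:C\in\cA_G\big)
\qquad\text{for all }\alpha\in\N_K^G.
\end{equation}
\end{thm}

\begin{example}\label{ex:block}
If $K$ contains only identities, this is the representation of \cite{JLSY21}.
For a joint example from \cite{Lee20}, take the block matrix DAG, in which two
vertices $u,v$ both precede two vertices $r,c$. Let $K$ be generated by the
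maps $C_r\to C_r$ and $C_c\to C_c$ that swap $u$ and $v$. Then
\eqref{eq:main} reads, for $i\ne j$,
\[
X_{ij,km}=f\big(U_\emptyset,\,U_i,\,U_j,\,U_{\{i,j\}},\,
U^r_{\{i,j\},k},\,U^c_{\{i,j\},m},\,U_{\{i,j\},k,m}\big).
\]
\end{example}

\subsection{Nodes associated to jointly DAG-exchangeable arrays}
\label{sec:nodes}

By Definition~\ref{def:clic}(i), the relation ``$\beta'=\kappa\beta$ for some
$\kappa\in K$'' is an equivalence relation on $\bigcup_{v\in G}\N^{C_v}$. We
call its classes \textbf{nodes}, and write $P$ for the countable set of nodes.
Every index $\alpha\in I_G$ defines a map
\[
\hat\alpha:\dom\alpha\to P,\qquad
\hat\alpha(v)=\text{the node containing }\alpha|_{C_v}.
\]
Since $K$ is closed under restriction, for $\kappa:C_v\to C_w$ in $K$ and
$\beta\in\N^{C_v}$ we have
\begin{equation}\label{eq:equiv}
\widehat{\kappa\beta}=\hat\beta\circ\kappa^{-1}.
\end{equation}
The first lemma translates the definitions into the language of nodes.

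\begin{lem}\label{lem:nodes}
\begin{itemize}
\item[(a)] If $\alpha\in I_K^G$, then $\hat\alpha$ is injective. For
$\alpha,\beta\in I_K^G$, we have $\alpha\simK\beta$ if and only if
$\hat\alpha$ and $\hat\beta$ have the same image.
\item[(b)] The set $D_p=\hat\alpha(C_v)$ depends only on the node
$p=\hat\alpha(v)$, and the map $p\mapsto D_p$ is injective.
\end{itemize}
\end{lem}

\begin{proof}
(a) An equality $\hat\alpha(v)=\hat\alpha(w)$ with $v\ne w$ is excluded by the
definition of $I_K^G$. The relation $\alpha\simK\beta$ says that
$\hat\alpha=\hat\beta\circ\phi$ for a bijection $\phi$, and for injective maps
this means that the images agree.

(b) The first claim follows from \eqref{eq:equiv}. All members of a node have
domains of the same size. Among the nodes $\hat\alpha(u)$ with $u\in C_v$, this
size $|C_u|$ is largest only for $u=v$. Hence $D_p$ determines $p$.
\end{proof}

By (a), we may identify the class $[\alpha|_C]_K$ with the set of nodes
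$\hat\alpha(C)$. For $T\subseteq P$, put $\overline T=\bigcup_{p\in T}D_p$.
Then $T\subseteq\overline T$, and
\begin{equation}\label{eq:closure}
\overline{\hat\alpha(S)}=\hat\alpha(\overline S)
\qquad\text{for }S\subseteq\dom\alpha.
\end{equation}

The second lemma says that we are free to give the nodes distinct labels.

\begin{lem}\label{lem:relabel}
Let $\alpha_1,\dots,\alpha_n\in I_G$, let $Q$ be the union of the images of the
$\hat\alpha_i$, and let $\ell:Q\to\N$ be injective. Then some $K$-commuting
$\tau$ satisfies $\tau\alpha_i=\ell\circ\hat\alpha_i$ for all $i$.
\end{lem}

\begin{proof}
Given a node $p$ and $m\in\N$, take a member $\beta\in\N^{C_v}$ of $p$, reset
its top value $\beta(v)$ to $m$, and let $p^m$ be the resulting node. Local
isomorphisms send top vertices to top vertices. So $p^m$ does not depend on the
choice of $\beta$, and distinct $m$ give distinct nodes. The infinite sets
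$\{p^m:m\in\N\}$ partition $P$. As $Q$ is finite, $\ell$ extends to a map
$P\to\N$ that is bijective on each of these sets. Define
$\tau\alpha=\ell\circ\hat\alpha$ for all $\alpha\in I_G$.

The value $(\tau\alpha)(v)$ depends only on $\alpha|_{C_v}$, and it is a
bijective function of $\alpha(v)$ once $\alpha$ is fixed on
$C_v\setminus\{v\}$. For closed $C$ and $\gamma\in\N^C$, we can therefore solve
$\tau\alpha=\gamma$ uniquely, one coordinate at a time, starting from the
minimal vertices. Thus $\tau$ is bijective on every $\N^C$ and commutes with
restriction to closed sets, so it is a $G$-permutation. By \eqref{eq:equiv},
$\tau\kappa\beta=\ell\circ\hat\beta\circ\kappa^{-1}=\kappa\tau\beta$.
\end{proof}

The probabilistic input concerns ordinary joint exchangeability and makes no
reference to the edges of $G$ or to $K$. If $a$ is an injection of $G$ into a
totally ordered set, let $<_a$ be the total order on $G$ in which $v<_aw$ means
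$a(v)<a(w)$.

\begin{prop}\label{prop:AH}
Let $(X_a)$ be an array in a Borel space $\cX$, indexed by the injections $a$
of a finite set $G$ into $\N$. Suppose that $(X_{\pi\circ a})\eqd(X_a)$ for
every permutation $\pi$ of $\N$. Then there are measurable functions
$F_<:[0,1]^{2^G}\to\cX$, one for each total order $<$ on $G$, such that
\[
(X_a)_a\eqd\big(F_{<_a}(\zeta_{a(S)}:S\subseteq G)\big)_a,
\]
where the $\zeta_T$, for finite $T\subset\N$, are i.i.d.\ uniform variables.
\end{prop}

This is a weak form of the Aldous--Hoover theorem
\cite[Theorem 7.22]{Kal05}, in which the function does not depend on the order.
We prove it in Section~\ref{sec:AH}.

To merge variables as in Example~\ref{ex:tree}, we must tell apart sets of
nodes with the same closure. In Example~\ref{ex:block}, let $p$ be the node of
row $k$ in the block $\{i,j\}$. The sets $\{i,p\}$ and $\{j,p\}$ both have
closure $\{i,j,p\}$, and the structure does not distinguish them. We will do so
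by ordering the nodes at random. The same order will select the function $F_<$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bX$ be $(G,K)$-exchangeable. Every injection $a:G\to\N$ belongs to
$\N_K^G$, and for every permutation $\pi$ of $\N$ the map
$\alpha\mapsto\pi\circ\alpha$ is a $K$-commuting $G$-permutation. Hence
Proposition~\ref{prop:AH} applies to the entries of $\bX$ with injective
indices. Let $F_<$ be the functions it provides.

\medskip\noindent\emph{Construction of $f$.}
By distributing binary digits, fix measurable maps $u\mapsto u^*$ and
$u\mapsto u^J$, for finite $J\subset\N$, that turn one uniform variable into an
i.i.d.\ uniform family. Let $\bU=(U_A)$ be i.i.d.\ uniform variables indexed by
the finite sets $A\subset P$. By Lemma~\ref{lem:nodes}(b), the variables
$V_p=U_{D_p}^*$ are i.i.d.\ uniform, so almost surely their values order $P$
totally. For finite $T\subset P$, list $\overline T$ in increasing order, let
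$J(T)\subseteq\{1,\dots,|\overline T|\}$ be the set of positions occupied by
$T$, and put
\[
\xi_T=U_{\overline T}^{J(T)}.
\]
The family $(U_A^J)$ is independent of $\bV=(V_p)$, and for fixed $\bV$ the map
$T\mapsto(\overline T,J(T))$ is injective. Thus, given $\bV$, the $\xi_T$ are
i.i.d.\ uniform. Define
\[
X'_\alpha=F_{<_{\hat\alpha}}\big(\xi_{\hat\alpha(S)}:S\subseteq G\big),
\qquad\alpha\in\N_K^G.
\]

This array has the form \eqref{eq:main}. Indeed, write
$u_C=U_{\hat\alpha(C)}$ for $C\in\cA_G$. Then $v<_{\hat\alpha}w$ if and only if
$u_{C_v}^*<u_{C_w}^*$. By \eqref{eq:closure},
$\xi_{\hat\alpha(S)}=u_{\overline S}^J$, where $J$ is the set of positions of
$S$ within $\overline S$ in this order. These two rules do not involve
$\alpha$. They express $X'_\alpha$ as one measurable function $f$ of
$(u_C:C\in\cA_G)$, which we take to be constant on the null set where there are
ties.

\medskip\noindent\emph{The law of $\bX'$.}
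Fix $\alpha_1,\dots,\alpha_n\in\N_K^G$ and let
$Q=\bigcup_i\hat\alpha_i(G)$. Condition on $\bV$, and let
$\ell:Q\to\{1,\dots,|Q|\}$ be the increasing bijection. Each
$a_i=\ell\circ\hat\alpha_i$ is injective and induces the same order on $G$ as
$\hat\alpha_i$. Moreover, $(\xi_T:T\subseteq Q)$ has the law of
$(\zeta_{\ell(T)}:T\subseteq Q)$. For this fixed $\ell$, the conditional law of
$(X'_{\alpha_i})_i$ is therefore the law of
\[
\big(F_{<_{a_i}}(\zeta_{a_i(S)}:S\subseteq G)\big)_i
\ \eqd\ (X_{a_i})_i\ \eqd\ (X_{\alpha_i})_i ,
\]
where we used first Proposition~\ref{prop:AH} and then
Lemma~\ref{lem:relabel}. This law does not depend on $\bV$, so $\bX'\eqd\bX$.
Lemma~\ref{lem:transfer} now gives $\widetilde\bU$ with
$(\bX,\widetilde\bU)\eqd(\bX',\bU)$, and \eqref{eq:main} holds almost surely
with $\widetilde\bU$.

\medskip\noindent\emph{The converse.}
Let $\tau$ be $K$-commuting. It is injective on $I_G$, so for
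$\alpha,\beta\in I_K^G$ and $\kappa:C_v\to C_w$ in $K$, with $v\in\dom\alpha$
and $w\in\dom\beta$,
\[
\kappa(\alpha|_{C_v})=\beta|_{C_w}
\iff
\kappa\big((\tau\alpha)|_{C_v}\big)=(\tau\beta)|_{C_w}.
\]
Both $I_K^G$ and $\simK$ are defined in terms of such equations. Hence $\tau$
maps $I_K^G$ into itself and induces an injection on the classes, so that
$(U_{[\tau\beta]_K})\eqd(U_{[\beta]_K})$. Since
$(\tau\alpha)|_C=\tau(\alpha|_C)$, the representation \eqref{eq:main} gives
$(X_{\tau\alpha})\eqd(X_\alpha)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:AH}}\label{sec:AH}

Using a bijection between $\N$ and $\Z$, we regard the array as indexed by the
injections $a:G\to\Z$. An injection between subsets of $\Z$ agrees on any
finite set with a permutation of $\Z$, so applying it to all indices of a
subarray preserves the law. In particular, it suffices to represent the entries
with $a(G)\subset\N$. The nonpositive integers serve as spare labels.

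For $T\subset\N$ of finite size $k$, let $e_T:\Z_{\le k}\to\Z_{\le0}\cup T$ be
the increasing bijection. It fixes $\Z_{\le0}$ and maps $\{1,\dots,k\}$ onto
$T$. Put
\[
Y_T=\big(X_{e_T\circ b}: b:G\to\Z_{\le k}\text{ injective}\big),\qquad
Z_T=\big(Y_{e_T(J)}:J\subsetneq\{1,\dots,k\}\big).
\]
Thus $Y_T$ lists the entries whose positive labels all lie in $T$, and $Z_T$
lists the $Y_R$ with $R\subsetneq T$. We have
\begin{equation}\label{eq:compose}
e_{e_T(J)}=e_T\circ e_J\qquad\text{for }J\subseteq\{1,\dots,k\}.
\end{equation}
So $(Z_T,Y_T)$ is obtained from the pair belonging to $\{1,\dots,k\}$ by
applying $e_T$ to all indices, and its law depends only on $k$.

\begin{lem}\label{lem:CI}
Given $Z_T$, the variable $Y_T$ is independent of $(Y_R:R\not\supseteq T)$.
\end{lem}

\begin{proof}
We may assume that $T\neq\emptyset$. The family $(Y_R:R\not\supseteq T)$
generates the same $\sigma$-field as $W=(X_a:a(G)\not\supseteq T)$. Let $\eta$
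be a bounded measurable function of finitely many entries of $Y_T$. Choose an
injection $\pi:\Z\to\Z_{\le0}\cup T$ that fixes each element of $T$ and each
label occurring in those entries. Put
$W'=(X_{\pi\circ a}:a(G)\not\supseteq T)$, so that $(\eta,W')\eqd(\eta,W)$.

If $a$ omits the value $t\in T$, then so does $\pi\circ a$, and
$X_{\pi\circ a}$ is an entry of $Y_{T\setminus\{t\}}$. Hence
$\sigma(W')\subseteq\sigma(Z_T)\subseteq\sigma(W)$, and
\[
\|\E[\eta\mid W]\|_2=\|\E[\eta\mid W']\|_2
\le\|\E[\eta\mid Z_T]\|_2\le\|\E[\eta\mid W]\|_2 .
\]
An orthogonal projection that preserves the norm of a vector fixes that vector.
So $\E[\eta\mid W]=\E[\eta\mid Z_T]$, and a monotone class argument completes
the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AH}]
By Lemma~\ref{lem:transfer}, there are measurable functions $g_k$ such that,
whenever $|T|=k$, the conditional law of $Y_T$ given $Z_T=z$ is the law of
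$g_k(z,\zeta)$ with $\zeta$ uniform. Define recursively
\[
Y'_T=g_k(Z'_T,\zeta_T),\qquad
Z'_T=\big(Y'_{e_T(J)}:J\subsetneq\{1,\dots,k\}\big).
\]
Enumerate the finite sets $T\subset\N$ by increasing value of
$\sum_{t\in T}2^t$. The sets preceding $T$ include all its proper subsets and
none of its supersets. By Lemma~\ref{lem:CI}, the conditional law of $Y_T$ given
its predecessors is that of $g_k(z,\zeta)$ at $z=Z_T$. The same holds for
$Y'_T$, with $z=Z'_T$, because its predecessors are independent of $\zeta_T$.
Induction along the enumeration gives $(Y'_T)\eqd(Y_T)$.

Unwinding the recursion with \eqref{eq:compose}, we obtain measurable functions
$h_k$ such that
\[
Y'_T=h_k\big(\zeta_{e_T(J)}:J\subseteq\{1,\dots,k\}\big)
\qquad\text{whenever }|T|=k.
\]
Now let $a:G\to\N$ be injective, and put $T=a(G)$ and $r=e_T^{-1}\circ a$. The
map $r:G\to\{1,\dots,|G|\}$ is the rank function of the order $<_a$. The entry
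$X_a$ is the coordinate of $Y_T$ indexed by $r$, and $e_T(J)=a(r^{-1}(J))$. So
for an order $<$ with rank function $r$, we can take $F_<(x_S:S\subseteq G)$ to
be the coordinate indexed by $r$ of
$h_{|G|}\big(x_{r^{-1}(J)}:J\subseteq\{1,\dots,|G|\}\big)$.
\end{proof}

\begin{remark}
The proof also applies to a $(G,K)$-exchangeable array indexed by all of
$I_K^G$. In this section, let $a$ and $b$ range over injections defined on any
closed set $C$. This gives a function $F_<$ for each such $C$ and each total
order on it. Lemma~\ref{lem:relabel} already allows indices with different
domains. The construction in Section~\ref{sec:nodes}, with $S$ ranging over the
subsets of $C=\dom\alpha$, then yields
$X_\alpha=f_C(U_{[\alpha|_D]_K}:D\in\cA_C)$ for all $C$ with a single family
$\bU$. When $K$ contains only identities, this is the simultaneous
representation of \cite[Theorem 3.2]{JLSY21}.
\end{remark}

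\appendix
\section{Supplementary Lemma}

We have used the following standard transfer lemma
\cite[Theorem 6.10]{Kal02}. It applies to countable arrays because a countable
product of Borel spaces is Borel.

\begin{lem}\label{lem:transfer}
Let $Z$ and $Y$ be random elements, with $Y$ in a Borel space. There is a
measurable function $g$ such that $(Z',g(Z',\zeta))\eqd(Z,Y)$ whenever
$Z'\eqd Z$ and $\zeta$ is a uniform variable independent of $Z'$.
\end{lem}

\begin{proof}
We may assume that $Y$ takes values in a Borel set $B\subseteq[0,1]$. Let
$\mu(z,\cdot)$ be a regular conditional distribution of $Y$ given $Z=z$, and put
$g(z,x)=\inf\{y\in[0,1]:\mu(z,[0,y])\ge x\}$. For $y\in[0,1]$, we have
$g(z,x)\le y$ exactly when $\mu(z,[0,y])\ge x$. So $g$ is measurable and
$g(z,\zeta)$ has law $\mu(z,\cdot)$. Replace the values of $g$ outside $B$ by a
fixed point of $B$, and apply Fubini's theorem.
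\end{proof}

\end{document}
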